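# A Cross-Validation Approach to Sharp Minimax Estimation of the Pair Correlation Function at All Lags

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bandwidth selectors for the pair correlation function work on a range of lags fixed by the user. This article treats estimation of the whole function, with squared error integrated over $\mathbb R^d$. The process is second-order intensity reweighted stationary and is observed in a growing cube. Its intensity is known and bounded away from zero and infinity, and its cumulants satisfy integrability conditions up to order eight. A cross-validation criterion that divides pairs of events by their midpoints selects both the range and a lag-dependent amount of smoothing. The resulting estimator attains the minimax rate simultaneously over weighted classes that impose smoothness and integrable decay. It also attains the exact minimax constant, which we compute, if the intensity varies slowly and the class is dominated by long lags and high frequencies. Classes given by a smoothness term plus a decay term are of this kind. On weighted Sobolev classes, the usual kernel estimator with any deterministic bandwidth and range is slower by a power of the window volume.

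KEY WORDS: Least-Squares Cross-Validation, Minimax Risk, Oracle Inequality, Pair Correlation Function, Structure Factor.

## 1. INTRODUCTION

Let $N$ be a simple point process on $\mathbb R^d$, observed in $D=[0,n]^d$ with $n$ an integer. Write $|D|=n^d$, and let $\lambda$ and $\lambda_2$ be the intensity functions of orders one and two. Throughout, $N$ is second-order intensity reweighted stationary (SOIRS), meaning that
$$\lambda_2(x,y)=\lambda(x)\lambda(y)g(x-y).$$
Here $g$ is the pair correlation function (PCF), and we put $c=g-1$. With $k_h=h^{-d}k(\cdot/h)$, the usual kernel estimator is
$$\hat g(u;h)=\sum_{x\ne y\in N\cap D}\frac{k_h(u-x+y)}{\lambda(x)\lambda(y)\,|D\cap(D+x-y)|}.\tag{1}$$

Guan (2007) chose $h$ by least-squares cross-validation, deleting one pair of events at a time. He proved that, up to a constant, the criterion is asymptotically unbiased for the mean integrated squared error over $|u|\le r$, with $r$ fixed. The limit $r$ is essential, because the integrated variance of (1) is typically of order $r^d/(|D|h^d)$. Yet the range of interaction is unknown, and the variances of large counts and the structure factor involve $g$ at every lag. Nor need one bandwidth suit all lags, as Stoyan and Stoyan (2000) recognized.

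David and Heinrich (2010) gave central limit theorems for the integrated squared error of kernel estimators. Jalilian, Guan and Waagepetersen (2019) proved consistency and asymptotic normality of series estimators on a fixed interval. The closest optimality results are those of Mastrilli (2025). He obtained pointwise minimax lower bounds for the PCF and the structure factor of a stationary process, and a rate-optimal estimator of the latter for Hölder exponents up to two. These results give neither the integrated risk over all lags nor an exact minimax constant.

This article determines both, under the conditions of Sections 2 and 3. For example, suppose that $c$ has $s>0$ derivatives and decays to order $a>d/2$, in the $L^2$ sense of (17) below with radius $L$. Suppose also that $\lambda$ varies on the scale of the window. The minimax value of $E\int_{\mathbb R^d}(\hat g-g)^2$ is then asymptotic to
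$$\left\{\frac{(\rho+2)L^2}{\rho}\right\}^{\rho/(\rho+2)}\left\{\frac{W_0}{(\rho+1)\int_D\lambda^2}\right\}^{2/(\rho+2)},\qquad \rho=\frac da+\frac ds,\tag{2}$$
where $W_0=(2\pi)^{-d}\,|\{(t,\omega)\in\mathbb R^{2d}:|t|^{2a}+|\omega|^{2s}\le1\}|$. The cumulant bounds do not enter (2). One cross-validated estimator attains this risk without knowing $a$, $s$ or $L$.

Two ingredients are needed. Section 2 replaces the deletion of a pair, which leaves a bias at long lags, by a split according to midpoints. Section 3 constructs processes with exactly prescribed PCF and almost the least possible Fisher information. The form of (2) goes back to Pinsker (1980), and adaptation by blockwise shrinkage to Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001), all in Gaussian models.

We write $\|\cdot\|$ for $L^2$ norms, $\langle u\rangle=(1+|u|^2)^{1/2}$ and $\mathcal Ff(\omega)=\int f(u)e^{-i\omega\cdot u}du$. The constant $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on fixed quantities in the assumptions and not on $n$.

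## 2. LEAST-SQUARES CROSS-VALIDATION AT ALL LAGS

### 2.1 The criterion

Choose a weight function $p$ on $D$. Both $p$ and $\lambda$ may depend on $n$, subject to
$$K_0^{-1}\le\lambda,\,p\le K_0,\qquad |p(x)-p(y)|\le K_0|x-y|/n.\tag{3}$$
The choice $p=1$ gives the weighting in (1) and needs no smoothness of $\lambda$. The choice $p=\lambda$ gives the global weighting of Shaw, Møller and Waagepetersen (2021). Centring as in Landy and Szalay (1993), define a signed measure on $D$ and an edge correction by
$$\xi(dx)=p(x)\left\{\frac{N(dx)}{\lambda(x)}-dx\right\},\qquad \gamma(u)=\int_{D\cap(D+u)}p(x)p(x-u)\,dx .$$
Note that $\gamma(u)\asymp|D|$ for $|u|\le n/2$.

Fix a smooth, real, even function $\chi$ supported in the unit ball, with $\|\chi\|=1$. For a lag $t$ and a frequency $\omega$, put $z=(t,\omega)$ and
$$\phi_z(u)=\chi(u-t)e^{i\omega\cdot u},\qquad Vf(z)=\int f\bar\phi_z,\qquad d\mu=(2\pi)^{-d}dt\,d\omega .$$
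This is the short-time Fourier transform (Gröchenig 2001). By Plancherel's theorem, $V$ is an isometry from $L^2(\mathbb R^d)$ into $L^2(\mu)$. Its adjoint $V^*G=\int G(z)\phi_z\,d\mu$ is therefore a contraction, and $V^*V$ is the identity.

Let $\tau(u)$ be the median of the first coordinate of $x-u/2$ under the density $p(x)p(x-u)/\gamma(u)$ on $D\cap(D+u)$. Set $\iota(x,y)=1$ if the first coordinate of $(x+y)/2$ exceeds $\tau(x-y)$, and $\iota(x,y)=-1$ otherwise. When $p=1$, this records which half of $D$ contains the midpoint. For $n\ge4$ and $|t|\le n/4$, define
$$F_z(x,y)=1\{x\neq y\}\frac{\bar\phi_z(x-y)}{\gamma(x-y)},\qquad Y(z)=\iint F_z\,d\xi\,d\xi,\qquad \Delta(z)=\iint\iota F_z\,d\xi\,d\xi .$$
Off the diagonal, $E\{\xi(dx)\xi(dy)\}=p(x)p(y)c(x-y)\,dx\,dy$. Hence $EY=Vc$ and $E\Delta=0$. Each of $Y_\pm=Y\pm\Delta$ is unbiased for $Vc$ and uses one half of the pairs.

A *block* is a Borel set $B\subset\{(t,\omega):|t|\le n/4\}$ such that $e_B=\mu(B)/|D|$ lies in $(0,1]$. Let $\langle\cdot,\cdot\rangle_B$ and $\|\cdot\|_B$ refer to $L^2(B,\mu)$. Given $J$ disjoint blocks and a small $\eta>0$, we minimize on each block
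$$M_B(w)=w^2\|Y\|_B^2-2w\,\mathrm{Re}\langle Y_+,Y_-\rangle_B+2\eta we_B,\qquad0\le w\le1.\tag{4}$$
Since $\mathrm{Re}\langle Y_+,Y_-\rangle_B=\|Y\|_B^2-\|\Delta\|_B^2$, the minimizer is explicit. It and the resulting estimator are
$$\hat w_B=\left(1-\frac{\|\Delta\|_B^2+\eta e_B}{\|Y\|_B^2}\right)_+,\qquad \hat g=1+\mathrm{Re}\,V^*\Big(\sum_B\hat w_B1_BY\Big).\tag{5}$$

To see the connection with (1), consider the weights $w(t,\omega)=1\{|t|\le r\}\mathcal Fk\{h(t)\omega\}$. Then $V^*(wY)(u)$ smooths the lags $v=x-y$ with the kernel
$$\int_{|t|\le r}\chi(u-t)\chi(v-t)k_{h(t)}(u-v)\,dt .$$
Selecting the weights thus amounts to selecting a range, a kernel and a bandwidth function. Keeping validation data away from training data is a familiar remedy for dependence (Chu and Marron 1991). Weights computed from two half-samples are also used in electron microscopy (Rosenthal and Henderson 2003).

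### 2.2 An oracle inequality

Let $C_k(x_1,\dots,x_k)$ be the $k$th factorial cumulant density of $N$ divided by $\lambda(x_1)\cdots\lambda(x_k)$. Thus $C_1=1$ and $C_2(x,y)=c(x-y)$. We assume that
$$\sup_{x_1}\int|C_k|\,\log(e+\mathrm{diam}\{x_1,\dots,x_k\})\,dx_2\cdots dx_k\le K,\qquad2\le k\le8,\tag{6}$$
$$\sup_{x_1,x_2}\int|C_k|\,dx_3\cdots dx_k\le K,\qquad 2\le k\le4.\tag{7}$$
For $k=2$, (7) means $|c|\le K$. Translation invariance of $C_k$ is not required for $k\ge3$. The conditions cover Thomas processes, processes with finite dependence range and bounded product densities, and independent thinnings of these.

*Lemma 1.* Assume (3), (6) and (7), and put $Z=Y-Vc$. Let $B$ be a block, $G\in L^2(B,\mu)$ and $|t|\le n/4$.

(a) $E|Z(z)|^2\lesssim1/|D|$ and $E|\langle Z,G\rangle_B|^2\lesssim\|G\|_B^2/|D|$.

(b) $\mathrm{Var}\|Z\|_B^2\lesssim e_B/|D|$.

(c) Parts (a) and (b) also hold for $\Delta$, and $\big|E|Z(z)|^2-E|\Delta(z)|^2\big|\lesssim1/(|D|\log n)$.

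(d) Put $\sigma^2=1/\int_D\lambda^2$. If $p=\lambda$, there is a function $\varrho\ge0$ with $\sup_t\int\varrho(t,\omega)^2d\omega\le1$ such that
$$E|Z(z)|^2\le\sigma^2+\frac C{|D|}\left\{\frac{1+|t|}n+\frac1{\log(e+|t|)}+\varrho(t,\omega)\right\}.$$

*Proof.* Let $\kappa_k$ be the $k$th ordinary cumulant measure of $\xi$. Then $\kappa_1=0$. For $k\geq2$, $\kappa_k$ is a sum over partitions of its arguments. In a term with $j$ classes, the arguments in each class coincide, and the $j$ distinct points have a density bounded in modulus by $C|C_j|$. By (6),
$$|\kappa_k|(A\times D^{k-1})\lesssim|A|,\qquad k\le8.\tag{8}$$
If $F$ vanishes on the diagonal, the variance of $\iint F\,d\xi\,d\xi$ is $\int F(x,y)\bar F(x',y')\,d\Gamma$, where on $\{x\ne y,\ x'\ne y'\}$
$$\Gamma=\kappa_2(dx,dx')\kappa_2(dy,dy')+\kappa_2(dx,dy')\kappa_2(dy,dx')+\kappa_4(dx,dy,dx',dy').\tag{9}$$
Write $|\Gamma|$ for the sum of the three total variation measures. It has two properties.

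(i) Its $(x,y)$ and $(x',y')$ marginals have bounded densities. This follows from (8) for the first two terms and from (7) for the third.

(ii) Consider the set on which $x-y$ and $x'-y'$ are within distance 1 of $t$, and two arguments of one cumulant factor are at least $b\ge0$ apart. Each term of $|\Gamma|$ gives this set mass $\lesssim|D|/\log(e+b)$. For the third term this is (6). For the others, integrate over $x',y'$ using (6), and note that $(x,y)$ ranges over a set of volume $\lesssim|D|$.

(a) By (i) and the Cauchy–Schwarz inequality, the variance above is $\lesssim\|F\|^2$. If $F=\bar f(x-y)/\gamma(x-y)$, with $f$ supported in $|u|\le n/2$, then $\|F\|^2\lesssim\|f\|^2/|D|$. Take $f=\phi_z$ and $f=V^*(1_BG)$.

(b) The variance is the integral over $B\times B$ of
$$|EZ(z)\bar Z(z')|^2+|EZ(z)Z(z')|^2+\mathrm{Cum}\{Z(z),\bar Z(z),Z(z'),\bar Z(z')\}.$$
By (a) and duality, the functions $EZ(z)\bar Z(\cdot)$ and $EZ(z)Z(\cdot)$ have $L^2(B)$ norm $\lesssim1/|D|$. The first two terms therefore contribute $\lesssim\mu(B)/|D|^2$.

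The fourth cumulant is a sum over the indecomposable partitions of four pairs of variables, with one factor $\kappa_k$ for each class of size $k$ (Brillinger 1975, Section 2.3). Regard the classes as vertices and the four pairs as edges. Indecomposability means that this graph is connected. Each edge carries a factor bounded by $C/|D|$, and confines either of its variables to a unit ball determined by the other. Keep this constraint only along a spanning tree, and integrate out the leaves in turn. By (8), each leaf contributes at most $C$ and the root at most $C|D|$. The cumulant is thus $O(|D|^{-3})$, uniformly in $z$ and $z'$. Its contribution is $\lesssim e_B^2/|D|\le e_B/|D|$.

(c) Multiplication by $\iota$ changes none of these bounds. The difference of the two variances is
$$\int F_z(x,y)\bar F_z(x',y')\{1-\iota(x,y)\iota(x',y')\}\,d\Gamma.$$
By (ii) with $b=\sqrt n$, we may restrict to midpoints at most $\sqrt n$ apart, at a cost $\lesssim 1/(|D|\log n)$.

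The integral $\int_{D\cap(D+u)}\mathrm{sign}(x_1-u_1/2-\tau)p(x)p(x-u)\,dx$ is $Cn^{d-1}$-Lipschitz in $u$ by (3). Across the range of the midpoints, it decreases in $\tau$ at a rate $\gtrsim n^{d-1}$. Hence $\tau(\cdot)$ is $C$-Lipschitz on $|u|\le n/2$. Opposite signs now force $|(x_1+y_1)/2-\tau(t)|\le\sqrt n+C$. The corresponding $(x,y)$ have volume $\lesssim n^{d-1/2}$, so by (i) they contribute $\lesssim n^{-1/2}/|D|$.

(d) In the last two terms of (9), two arguments of one factor are at least $|t|-1$ apart. For the second term this follows from $(x-y')+(x'-y)=(x-y)+(x'-y')$. Property (ii) therefore bounds both.

In the first term, $\kappa_2(dx,dx')=\lambda(x)\delta_x(dx')dx+\lambda(x)\lambda(x')c(x-x')dx\,dx'$. The product of the diagonal parts gives
$$\int|\phi_z|^2/\gamma=\sigma^2+O\{(1+|t|)/(n|D|)\}.$$
The rest is at most $C\|F_z\|\sum_{j=1,2}\|c*_j(\lambda^{(j)}F_z)\|$, where $*_j$ is convolution in the $j$th variable and $\lambda^{(j)}$ is $\lambda$ evaluated at that variable. Since $F_{t,\omega}=F_{t,0}\,e^{-i\omega\cdot(x-y)}$, Plancherel's theorem in $\omega$ gives
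$$\int\|c*_j(\lambda^{(j)}F_{t,\omega})\|^2d\omega=(2\pi)^d\|c\|^2\|\lambda^{(j)}F_{t,0}\|^2\lesssim1/|D|.$$
Together with $\|F_z\|\lesssim|D|^{-1/2}$, this defines a suitable $\varrho$. □

Put $b_B=\|Vc\|_B^2$, and let $b_{\rm out}$ be the integral of $|Vc|^2$ outside all the blocks. The risk of a fixed weight on $B$ is
$$R_B(w)=E\|wY-Vc\|_B^2=(1-w)^2b_B+w^2E\|Z\|_B^2 .$$

*Theorem 1.* Assume (3), (6) and (7). There is a constant $C$, depending only on $d$, $K$, $K_0$ and $\chi$, such that for $C/\log n\le\eta\le1$ and any $J$ disjoint blocks,
$$E\int_{\mathbb R^d}(\hat g-g)^2\le(1+\eta)\sum_B\min_{0\le w\le1}\{R_B(w)+3\eta we_B\}+b_{\rm out}+\frac{CJ}{\eta|D|}.$$

*Proof.* Let $\ell_B(w)=\|wY-Vc\|_B^2$. As $V^*$ is a contraction, $\|\hat g-g\|^2\le\sum_B\ell_B(\hat w_B)+b_{\rm out}$. Fix $B$, drop it from the notation, and set
$$G_1=\mathrm{Re}\langle Vc,Z\rangle,\qquad G_2=\|Z\|^2-\|\Delta\|^2-\eta e .$$
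Expansion gives $\ell(w)=M(w)+b+2w(G_1+G_2)$. For any fixed $w\in[0,1]$, therefore,
$$\ell(\hat w)\le\ell(w)+2(\hat w-w)(G_1+G_2).\tag{10}$$

By Lemma 1, $-3\eta e/2\le EG_2\le-\eta e/2$ and $\mathrm{Var}\,G_2\lesssim e/|D|$. The inequality $x_+\le(x+y)^2/(4y)$, with $y=-EG_2$, gives $E(G_2)_+\lesssim1/(\eta|D|)$. Since $(\hat w-w)G_2\le(G_2)_++w(G_2)_-$,
$$2E(\hat w-w)G_2\le3\eta we+C/(\eta|D|).$$

For the other term we may assume $b>0$. Since $EG_1=0$, we have $E(\hat w-w)G_1\le E(1-\hat w)|G_1|$. Expanding $\ell(\hat w)=\|\hat wZ-(1-\hat w)Vc\|^2$ shows that
$$(1-\hat w)^2b\le\ell(\hat w)+2(1-\hat w)|G_1|,$$
and hence $(1-\hat w)^2b\le2\ell(\hat w)+4G_1^2/b$. Consequently
$$2(1-\hat w)|G_1|\le\frac\eta4(1-\hat w)^2b+\frac{4G_1^2}{\eta b}\le\frac\eta2\ell(\hat w)+\frac{5G_1^2}{\eta b}.$$
Lemma 1(a) gives $EG_1^2/b\lesssim1/|D|$. Substitution in (10) yields
$$(1-\eta/2)E\ell(\hat w)\le R(w)+3\eta we+C/(\eta|D|).$$
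Use $(1-\eta/2)^{-1}\le1+\eta$ and sum over the blocks. □

### 2.3 The effect of deleting only a pair

The analogue of Guan's criterion is
$$M_B^{\rm pair}(w)=w^2\|Y\|_B^2-2w\int_BU\,d\mu,$$
where $U(z)$ is the integral of $F_z(x,y)\bar F_z(x',y')$ with respect to $\xi^{\otimes4}$ over four distinct points. The next result, which concerns its expectation, explains why we use (4) instead.

*Proposition 1.* Let $N$ be a fixed process with constant intensity satisfying (6) and (7), and let $S=1+\lambda\mathcal Fc$ be its structure factor. Take $p=1$ and $B=\{n/8\le|t|\le n/4\}\times\Omega$, with $\Omega$ a fixed ball. Let $\mathrm{av}$ denote averaging with density proportional to $1_\Omega*|\mathcal F\chi|^2$. Then, for a constant $\Lambda>0$,
$$R_B(w)\to\Lambda w^2\,\mathrm{av}(S^2),\qquad EM_B^{\rm pair}(w)\to\Lambda\big[w^2\,\mathrm{av}(S^2)-2w\,\mathrm{av}\{(S-1)^2\}\big].$$

*Proof.* We have $b_B\to0$. As in Lemma 1(d), only the first term of (9) contributes at order $1/|D|$. For fixed $v,v'$,
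$$\gamma(t)\iint F_z(x,y)\bar F_z(x-v,y-v')\,dx\,dy=\int\bar\phi_z(u)\phi_z(u-v+v')\,du+o(1)$$
uniformly on $B$, where $F_z=0$ off $D^2$. The left side is bounded uniformly in $v,v'$. Integrate each of $v,v'$ against the finite measure $\lambda^{-1}\delta_0+c$, whose Fourier transform is $S/\lambda$. Dominated convergence gives
$$\lambda^2\gamma(t)E|Z(z)|^2=(2\pi)^{-d}\int S^2|\mathcal F\phi_z|^2+o(1).$$
In $EU(z)-|Vc(z)|^2$ the diagonal parts are absent, so $S$ is replaced by $S-1$. Now integrate over $B$, noting that $\int_{n/8\le|t|\le n/4}dt/\gamma(t)$ does not depend on $n$. □

Unless $c=0$, the limiting expected criterion thus gives positive weight to a region that contains only noise, and the risk of that weight stays bounded away from zero. It even prefers $w=1$ to $w=0$ when $\mathrm{av}\{S^2-2(S-1)^2\}<0$. The integrand is negative exactly where $S\notin[2-\sqrt2,\,2+\sqrt2]$. For comparison, a Thomas process with four offspring per parent on average has $S(0)=5$.

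## 3. MINIMAX RISK

### 3.1 Processes with a prescribed PCF

An exact lower bound needs perturbations of either sign, a PCF known exactly, and the correct constant in the Fisher information. Kuna, Lebowitz and Speer (2007) realize prescribed PCFs at small intensities, and Mastrilli (2025) uses Cox processes to obtain rates. We use instead a signed monomer–dimer partition function (Heilmann and Lieb 1972) as a likelihood ratio. The induction proving its positivity is a standard one for such polynomials (Scott and Sokal 2005).

For a function $f$, let $f_l^\sharp=\sup_{|u-l|_\infty<1}|f(u)|$ for $l\in\mathbb Z^d$, and put
$$\|f\|_\circ=\sum_lf^\sharp_l,\qquad\|f\|_*=\sum_lf^\sharp_l\log(e+|l|).$$
Call $f$ *admissible* if it is real, measurable and even, vanishes on $(-1,1)^d$, and has $\|f\|_*<\infty$.

*Lemma 2.* Let $K_0^{-1}\le\lambda\le K_0$ and $0<\varepsilon<1$. There are $\delta_0>0$ and $C$, depending only on $d,K_0,\varepsilon$, and laws $P_c$ indexed by the admissible $c$ with $\|c\|_*\le\delta_0$, with the following properties.

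(a) Under $P_c$ the intensity is $\lambda$ and the PCF is $1+c$. Conditions (6) and (7) hold with $K=C\|c\|_*$.

(b) For admissible $f$, the Fisher information of $N\cap D$ in the model $P_{c+\theta f}$, at $\theta=0$, is at most
$$(1+\varepsilon)\frac{\|f\|^2}{2\sigma^2}+C|D|\,\|f\|_\circ^2\,\|c\|_* .$$

*Proof.* Let $P_0$ be the Poisson law with intensity $\lambda$. For $i\in\mathbb Z^d$, let $Q_i=i+[0,1)^d$ and $N_i=N(Q_i)$. Let $\bar\lambda_i$ be the probability measure on $Q_i$ with density proportional to $\lambda$. Choose an integer $q$ such that $\pi_i=P_0(N_i<q)$ satisfies $\pi_i^{-4}\le1+\varepsilon$ for all $i$. Define
$$\nu_i=\pi_i^{-1}\Big[1\{N_i\le q\}\,(N|_{Q_i}-N_i\bar\lambda_i)+\{N_i\wedge q-E_0(N_i\wedge q)\}\bar\lambda_i\Big].$$
This signed measure has total variation at most $3q/\pi_i$. Conditioning on $N_i$ gives, for $x\in Q_i$,
$$E_0\nu_i=0,\qquad E_0\,\nu_i(N\cup\{x\})=\delta_x,\qquad E_0\Big(\int\varphi\,d\nu_i\Big)^2\le\pi_i^{-2}\int_{Q_i}\varphi^2\lambda.\tag{11}$$
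Here $\nu_i(N\cup\{x\})$ is $\nu_i$ computed with $x$ added. The second identity uses $E_0\{(N_i+1)\wedge q-N_i\wedge q\}=\pi_i$. The inequality uses $\mathrm{Var}_0(N_i\wedge q)\le E_0N_i$.

For $i\ne j$ and finite $I\subset\mathbb Z^d$, put
$$H_{ij}=\iint c(x-y)\,\nu_i(dx)\nu_j(dy),\qquad \Xi_I(H)=\sum_{\mathcal M}\prod_{\{i,j\}\in\mathcal M}H_{ij}.$$
The sum runs over all collections $\mathcal M$ of disjoint pairs in $I$, including the empty one. Write $[H]=\sup_i\sum_j|H_{ij}|$. For any complex array with $[H]\le1/4$, the recursion
$$\Xi_I=\Xi_{I\setminus\{i\}}+\sum_{j\in I\setminus\{i\}}H_{ij}\,\Xi_{I\setminus\{i,j\}}$$
shows, by induction on $|I|$, that $\Xi_I\neq0$ and
$$|\Xi_I/\Xi_{I\setminus\{i\}}-1|\le2[H]\le1/2.\tag{12}$$

For our array, $[H]\le C\|c\|_*\le1/8$ in every configuration if $\delta_0$ is small. Thus $\Xi_I>0$. By (11), integrating out the cell $Q_i$ turns $\Xi_I$ into $\Xi_{I\setminus\{i\}}$. The $\Xi_I$ are therefore consistent probability densities with respect to $P_0$, and Kolmogorov's theorem defines $P_c$.

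(a) Let $I$ be the set of cells containing $x_1,\dots,x_k$. By the Mecke formula, the $k$th product density divided by $\prod_j\lambda(x_j)$ is
$$E_0\,\Xi_I(N\cup\{x_1,\dots,x_k\}).$$
By (11) this equals 1 for $k=1$ and $1+c(x_1-x_2)$ for $k=2$. In the latter case, $c(x_1-x_2)=0$ if the points share a cell.

For general $k$, the expectation factorizes along each $\mathcal M$. The factor for $\{i,j\}$ depends only on the points added to $Q_i$ and $Q_j$, and its modulus is at most $Cc^\sharp_{i-j}$. Thus $C_k$ is a polynomial in such factors, formed from the subsets of $\{x_1,\dots,x_k\}$. Its degree and coefficients are bounded for $k\le8$.

Split $I$ into two nonempty parts and set all factors joining them to zero. The product densities then factorize, so the polynomial vanishes. Hence each of its monomials connects $I$. It follows that $C_k=0$ if $|I|=1$ and $k\ge2$, and otherwise
$$|C_k|\lesssim\sum_{\text{spanning trees of }I}\ \prod_{\text{edges }\{i,j\}}c^\sharp_{i-j}.$$
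The logarithm in (6) is at most $C\prod\log(e+|i-j|)$ along any such tree. Summation over the positions of the cells proves (6). The integrals in (7) are bounded by parts of the same sum.

(b) Let $I$ consist of the $|D|$ cells of $D$, and write $\Xi=\Xi_I$. Form $H'$ from $f$ as $H$ was formed from $c$, and let $\partial$ denote differentiation in the direction $H'$. Since $E_0\partial^2\Xi=0$, the information equals $-E_c\,\partial^2\log\Xi(H)$.

Let $b$ range over unordered pairs in $I$. By (12), for complex arrays with $[H]\le1/4$,
$$|\partial\log\Xi(H)|=\Big|\sum_bH'_b\,\Xi_{I\setminus b}/\Xi_I\Big|\le2|D|[H'].$$
Cauchy's estimate gives $|\partial^2\log\Xi(H)|\le16|D|[H']^2$ when $[H]\le1/8$. Schwarz's lemma on the complex line through $0$ and $H$ then gives
$$|\partial^2\log\Xi(H)-\partial^2\log\Xi(0)|\le256|D|[H']^2[H].$$

Direct differentiation shows that
$$-\partial^2\log\Xi(0)=\sum_{b\cap b'\ne\emptyset}H'_bH'_{b'}.$$
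The moduli of these terms sum to at most $|D|[H']^2$. Each term involves at most three cells, whose joint density under $P_c$ is $1+O(\|c\|_*)$. As $[H']\lesssim\|f\|_\circ$, replacing $E_c$ by $E_0$ costs only the stated remainder. Under $P_0$, the terms with $b\ne b'$ have mean zero. Finally, applying (11) in each variable,
$$\sum_bE_0H_b'^2\le\frac{1+\varepsilon}2\iint_{D^2}f(x-y)^2\lambda(x)\lambda(y)\,dx\,dy\le\frac{1+\varepsilon}{2\sigma^2}\|f\|^2.\qquad\square$$

### 3.2 Results

Smoothness and decay are described by a continuously differentiable weight $m(t,\omega)$. We take it to depend only on $|t|$ and $|\omega|$, and to be nondecreasing in each. Assume that, for some $a>d/2$,
$$m\ge\langle t\rangle^a,\qquad|\nabla_tm|\lesssim m/\langle t\rangle,\qquad|\nabla_\omega m|\lesssim m/\langle\omega\rangle,\tag{13}$$
$$W(T)=\mu\{m\le T\}\text{ is finite and regularly varying with index }\rho>0.\tag{14}$$
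For the exact constant we also need that, for every $A$, as $T\to\infty$,
$$\mu\{m\le T,\ \min(|t|,|\omega|)\le A\}=o\{W(T)\}.\tag{15}$$

Fix $K,L>0$. Let $\mathcal P$ be the class of all SOIRS processes with intensity $\lambda$ that satisfy (6), (7) and $\|mVc\|\le L$. Define $T=T_n$ and $\Pi_n$ by
$$\sigma^2\int m(T-m)_+\,d\mu=L^2,\qquad\Pi_n=\sigma^2\int(1-m/T)_+\,d\mu .$$
The two integrals equal $T^2\int_0^1(2x-1)W(Tx)\,dx$ and $\int_0^1W(Tx)\,dx$. So by (14),
$$\Pi_n\sim\frac{\sigma^2W(T)}{\rho+1}\sim\frac{(\rho+2)L^2}{\rho T^2},\qquad T=|D|^{1/(\rho+2)+o(1)}.\tag{16}$$

In (5), take $\eta=(\log n)^{-1/2}$ and $q_n=1+1/\log n$, and use the blocks
$$\{q_n^j\le1+|t|<q_n^{j+1},\ \ q_n^k\le1+|\omega|<q_n^{k+1}\},\qquad j,k\ge0,\quad q_n^{j+k+2}\le n/4 .$$
There are $O(\log^4n)$ of them, each with $e_B\le1$. This estimator does not depend on $m$, $L$ or $K$. With the infimum taken over all estimators based on $N\cap D$, put
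$$\mathcal R_n=\inf_{\tilde g}\sup_{\mathcal P}E\|\tilde g-g\|^2,\qquad\hat{\mathcal R}_n=\sup_{\mathcal P}E\|\hat g-g\|^2 .$$

*Theorem 2.* Assume (3), (13) and (14).

(a) $\mathcal R_n\asymp\hat{\mathcal R}_n\asymp\Pi_n$ as $n\to\infty$.

(b) If (15) also holds and $p=\lambda$, so that $\lambda$ obeys the Lipschitz bound in (3), then
$$\mathcal R_n\sim\hat{\mathcal R}_n\sim\Pi_n .$$

*Proof of the upper bounds.* If $m(t,\omega)\le2T$, then $m\le CT$ on the product of the balls of radii $1+|t|$ and $1+|\omega|$. Hence
$$\{(1+|t|)(1+|\omega|)\}^d\lesssim W(CT)=o(n^d).$$
For large $n$ the blocks thus cover $\{m\le2T\}$, and $|t|$ and $|\omega|$ are $o(n)$ there. By (13), $\sup_Bm/\inf_Bm\to1$ uniformly in $B$.

Apply Theorem 1 with $w_B=(1-\inf_Bm/T)_+$. The squared bias, including $b_{\rm out}$, is at most $\|mVc\|^2/T^2\le L^2/T^2$. Blocks with $w_B>0$ lie in $\{m\le2T\}$, so $\sum_Bw_Be_B\lesssim\Pi_n$. By Lemma 1(a), the variance terms are also $\lesssim\Pi_n$. By (16), $J/(\eta|D|)=o(\Pi_n)$. This proves the upper bound in (a).

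For (b), use Lemma 1(d). Its first two error terms have integral $o\{W(T)\}$ over $\{m\le2T\}$, the second by (15). For the third, use $\varrho\le\varepsilon+\varrho^2/\varepsilon$ for arbitrary $\varepsilon>0$, together with
$$\int_{m\le2T}\varrho^2d\mu\lesssim|\{t:m(t,0)\le2T\}|\lesssim\mu\{m\le CT,\ |\omega|\le1\}=o\{W(T)\}.$$
These bounds are uniform over $\mathcal P$. Therefore
$$\hat{\mathcal R}_n\le\frac{L^2}{T^2}+\sigma^2\int(1-m/T)_+^2\,d\mu+o(\Pi_n)=\Pi_n+o(\Pi_n),$$
where the equality follows from the definition of $T$.

*Proof of the lower bounds.* Fix a small $\varepsilon>0$. We choose a large $\ell$, then a large $A$, and then let $n\to\infty$. Constants may depend on $\varepsilon$ and $\ell$, except those in $O(\varepsilon)$.

*Step 1: the prior.* Consider the cubes $D_j=\ell(j+[0,1]^d)$, for $j\in\mathbb Z^d$ with $j_1\ge0$. For $i=(j,k)$ with $k\in\{1,2,\dots\}^d$, let
$$\psi_i(u)=1_{D_j}(u)\prod_{l=1}^d(2/\ell)^{1/2}\cos\{\pi k_l(u_l/\ell-j_l)\}.$$
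Put $t_j=\ell j$, $\omega_k=\pi k/\ell$ and $m_i=m(t_j,\omega_k)$. Retain the indices with $|t_j|>A$, $|\omega_k|>A$ and $m_i<T$.

Let $\zeta_j$ be translates of one smooth function with values in $[0,1]$, vanishing outside $D_j$ and within distance 1 of its boundary. As $\psi_i^2\le(2/\ell)^d$, for large $\ell$ we can arrange that $\int\zeta_j\psi_i^2\ge1-\varepsilon$ for all $i$. Define
$$\tilde\psi_i(u)=\frac{\psi_i(u)+\psi_i(-u)}{\sqrt2},\qquad f_i(u)=\frac{(\zeta_j\psi_i)(u)+(\zeta_j\psi_i)(-u)}{\sqrt2},\qquad c_\theta=\sum_i\theta_if_i .$$
The $\tilde\psi_i$ are orthonormal. The $f_i$ are admissible, with $\|f_i\|\le1$, $\|f_i\|_\circ\le C$ and $\int f_i\tilde\psi_i\ge1-\varepsilon$.

Let the $X_i$ be independent, with a common smooth, symmetric, compactly supported density of variance at most 1 and Fisher information at most $1+\varepsilon$. A smoothly truncated normal density will do. Set
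$$\theta_i=\alpha_iX_i,\qquad\alpha_i^2=2(1-\varepsilon)\sigma^2(T/m_i-1).$$

Associate with $i$ the set $D_j\times\{\omega:k_l-1<\ell|\omega_l|/\pi\le k_l\text{ for all }l\}$. These sets have $\mu$-measure one and tile the half-space $t_1\ge0$. When $|t_j|,|\omega_k|>A$, we have $m/m_i=1+O(1/A)$ on the set. Comparing sums with integrals and using (16), we find
$$\sum_im_i^2\alpha_i^2\le(1-\varepsilon)L^2+O(1/A),\qquad\sum_i\alpha_i^2\lesssim\sigma^2TW(T)\lesssim\frac1T,$$
and $\max_im_i^2\alpha_i^2\le\sigma^2T^2\to0$.

*Step 2: the weighted norm.* We claim that
$$\|mVc_\theta\|\le\{1+O(1/A)\}\Big(\sum_im_i^2\theta_i^2\Big)^{1/2}.$$
The transform $V(\zeta_j\psi_i)$ is supported in $t\in D_j$, so the cubes and their reflections can be treated separately. Let $\omega'$ range over the $2^d$ vectors obtained by changing signs in $\omega_k$. Smoothness of $\zeta_j$ and $\chi$ gives, for every $M$,
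$$|V(\zeta_j\psi_i)(t,\omega)|\le C(M)\sum_{\omega'}\langle\omega-\omega'\rangle^{-M}.$$
For $t\in D_j$, (13) gives
$$|m(t,\omega)-m_i|\lesssim A^{-1}m_i\langle\omega-\omega'\rangle^{C}.$$
To see this, use the gradient bounds when $|\omega-\omega'|\le A/2$. Otherwise use their consequence $m(t,\omega)\lesssim m_i\langle\omega-\omega'\rangle^C$, and increase the exponent by one. Thus
$$\Big|\sum_k\theta_i(m-m_i)V(\zeta_j\psi_i)\Big|\lesssim A^{-1}\sum_km_i|\theta_i|\sum_{\omega'}\langle\omega-\omega'\rangle^{-d-1}.$$
By the Cauchy–Schwarz inequality, the left side has $L^2(\mu)$ norm $\lesssim A^{-1}(\sum_km_i^2\theta_i^2)^{1/2}$. The remaining term is $V(\zeta_j\sum_km_i\theta_i\psi_i)$, whose norm is at most $(\sum_km_i^2\theta_i^2)^{1/2}$. This proves the claim.

*Step 3: the norm $\|\cdot\|_*$.* On $D_j$, the function $\sum_k\theta_i\psi_i$ is a trigonometric polynomial of degree $O(n)$. By Bernstein's inequality for its derivatives, its supremum is at most twice its maximum on a grid of $O(n^d)$ points. Hoeffding's inequality then bounds the expected supremum by $C(\log n\sum_k\alpha_i^2)^{1/2}$. Choose $a'\in(d/2,a)$. The Cauchy–Schwarz and Hölder inequalities give
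$$\sum_j\Big(\sum_k\alpha_i^2\Big)^{1/2}\lesssim\Big(\sum_im_i^{2a'/a}\alpha_i^2\Big)^{1/2}\lesssim T^{-(1-a'/a)/2}.$$
The logarithmic weight in $\|c_\theta\|_*$ is $O(\log n)$, and $T$ grows as a power of $n$. Hence $E\|c_\theta\|_*\to0$.

*Step 4: the Bayes risk.* Let
$$\Theta=\Big\{\theta:\sum_im_i^2\theta_i^2\le(1-\varepsilon/2)L^2,\ \|c_\theta\|_*\le\delta_1\Big\}.$$
Take $A$ large and $\delta_1$ small. For $\theta\in\Theta$, Step 2 and Lemma 2 show that $P_{c_\theta}\in\mathcal P$, and that the information for each $\theta_i$ is at most $(1+2\varepsilon)/(2\sigma^2)$.

Let $\mathcal E_i$ be the event that $\theta$ stays in $\Theta$ when $\theta_i$ is moved anywhere in its support. This event depends only on the other coordinates. The variance of $\sum_im_i^2\theta_i^2$ tends to zero by Step 1. Changing one coordinate alters both this sum and $\|c_\theta\|_*$ by $o(1)$, uniformly. Steps 1 and 3 therefore give $\min_iP(\mathcal E_i)\to1$.

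We use the van Trees inequality (Gill and Levit 1995). In a smooth one-parameter model with information at most $I$, under a smooth compactly supported prior with information $I_0$, it bounds the Bayes squared error for an affine target of slope $b$ below by $b^2/(I+I_0)$. Apply it to $\int c_\theta\tilde\psi_i$, conditionally on the other coordinates. Together with Bessel's inequality, this gives for any $\tilde g$
$$\begin{aligned}\sup_{\mathcal P}E\|\tilde g-g\|^2&\ge\sum_iE\Big[1_{\mathcal E_i}\Big\{\int(\tilde g-1-c_\theta)\tilde\psi_i\Big\}^2\Big]\\&\ge\sum_i\frac{P(\mathcal E_i)(1-\varepsilon)^2}{(1+2\varepsilon)/(2\sigma^2)+(1+\varepsilon)/\alpha_i^2}\\&\ge\{1-O(\varepsilon)-o(1)\}\,2\sigma^2\sum_i(1-m_i/T).\end{aligned}$$
Under (15), the tiling in Step 1 shows that $2\sigma^2\sum_i(1-m_i/T)\ge\{1-O(1/A)-o(1)\}\Pi_n$. Letting $n\to\infty$, $A\to\infty$ and $\varepsilon\to0$ in turn proves (b).

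For (a), keep $\varepsilon$ and $A$ fixed. Move $t$ and $\omega$ radially outwards by $2A$. This map is injective, does not decrease $\mu$, and multiplies $m$ by at most a constant depending on $A$. Hence the number of retained indices with $m_i\le T/2$ is $\gtrsim W(T/C)\gtrsim W(T)$. The lower bound is then $\gtrsim\Pi_n$. □

The processes in this lower bound are SOIRS, but their higher cumulants need not be translation invariant. The theorem makes no claim about the constant for the subclass of strictly stationary processes. When $\lambda$ is constant, Plancherel's theorem turns Theorem 2 into the corresponding result for the structure factor in $L^2(\mathbb R^d)$, with all risks multiplied by $(2\pi)^d\lambda^2$.

### 3.3 Two examples

Let $a>d/2$ and $s>0$. First take $m^2=\langle t\rangle^{2a}+\langle\omega\rangle^{2s}$. The constraint $\|mVc\|\le L$ reads
$$\int c^2\,\big(\langle\cdot\rangle^{2a}*\chi^2\big)+(2\pi)^{-2d}\int|\mathcal Fc|^2\,\big(\langle\cdot\rangle^{2s}*|\mathcal F\chi|^2\big)\le L^2.\tag{17}$$
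The first term controls decay and the second smoothness. Here $W(T)\sim W_0T^{d/a+d/s}$, and (13)–(15) hold. Solving (16) gives (2). The rate is $|D|^{-2\beta/(2\beta+d)}$, where
$$1/\beta=1/a+1/s .$$

Next take $m=\langle t\rangle^a\langle\omega\rangle^s$. This gives the weighted Sobolev ball
$$\int\langle t\rangle^{2a}\,\|\chi(\cdot-t)c\|_{H^s}^2\,dt\le L^2.\tag{18}$$
If $a\ne s$, then $W(T)$ is asymptotic to a multiple of $T^{d/(a\wedge s)}$. If $a=s$, it is asymptotic to a multiple of $T^{d/s}\log T$. By Theorem 2(a),
$$\mathcal R_n\asymp\hat{\mathcal R}_n\asymp\begin{cases}|D|^{-2(a\wedge s)/\{2(a\wedge s)+d\}},&a\ne s,\\(\log|D|/|D|)^{2s/(2s+d)},&a=s.\end{cases}$$
Condition (15) holds when $a=s$, so Theorem 2(b) applies to that case. For $a\ne s$ we obtain only the rate. Since $\beta<a\wedge s$, the next result shows that the kernel estimator misses these rates by a power of $|D|$.

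*Proposition 2.* Let $k$ be bounded and supported in the unit ball, with $\int k=1$. Use (1) for $|u|\le r$ and the value 1 elsewhere, with deterministic $0<h,r\le n/4$. The maximal risk over the class $\mathcal P$ given by (18) is $\gtrsim|D|^{-2\beta/(2\beta+d)}$.

*Proof.* Call the maximal risk $\delta^2$. We may assume that $\delta$ is small. By Lemma 2, the class contains a process with
$$c(u)=\frac{b}{m(t,\omega)}\{\chi(u-t)+\chi(u+t)\}\cos(\omega\cdot u)$$
for a small constant $b$ and every $(t,\omega)$ with $|t|\ge\sqrt d+1$.

First take $\omega=0$ and $|t|=r+\sqrt d+1$. The estimator misses $c$ entirely, so $r\gtrsim\delta^{-1/a}$.

Next take $|t|=\sqrt d+1$ and $|\omega|=A/(h\wedge1)$, with $A$ a large constant. The Riemann–Lebesgue lemma and the decay of $\mathcal F\chi$ give $\|k_h*c\|\le\|c\|/2$. Since (1) has mean $1+k_h*c$, the bias has norm at least $\|c\|/2$. So $h\lesssim\delta^{1/s}$.

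Finally, under the Poisson law, the parts of (1) that are linear and quadratic in $N-\lambda\,dx$ are uncorrelated. The quadratic part has variance $\gtrsim1/(|D|h^d)$ for $h<|u|\le r$. Hence $\delta^2\gtrsim r^d/(|D|h^d)\gtrsim\delta^{-d/\beta}/|D|$. □

In the plane with $a=s=2$, for instance, the kernel estimator can do no better than $|D|^{-1/2}$, whereas (5) achieves $(\log|D|/|D|)^{2/3}$.

### 3.4 An unknown intensity level

The results extend to an intensity known only up to a factor. This includes an unknown constant intensity.

*Proposition 3.* Let $\lambda=\vartheta\lambda^\circ$, with $\lambda^\circ$ known and $\vartheta$ in a known compact subinterval of $(0,\infty)$. Let $\hat\vartheta$ be the projection onto that interval of $\int_D(p/\lambda^\circ)\,dN\big/\int_Dp$. Under (3), (6) and (7), using $\hat\vartheta\lambda^\circ$ for $\lambda$ in $\xi$ changes $\hat g$ by a function with mean squared $L^2$ norm $\lesssim J/|D|$. Theorem 2 thus remains valid, with $p=\lambda^\circ$ in part (b).

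*Proof.* Put $\delta=\hat\vartheta/\vartheta-1$. Then $1+\delta\asymp1$ and $|\delta|\le|\xi(D)|/\int_Dp$. By (8), $E(\int\varphi\,d\xi)^4\lesssim|D|^2$ for bounded $\varphi$, so $E\delta^4\lesssim|D|^{-2}$.

The substitution replaces $\xi$ by $(\xi-\delta p\,dx)/(1+\delta)$. It therefore replaces $Y$ by $(1+\delta)^{-2}(Y+Vf)$, where
$$f(u)=1\{|u|\le n/2\}\Big\{\delta^2-\frac{\delta}{\gamma(u)}\int\varphi_u\,d\xi\Big\}$$
for uniformly bounded deterministic functions $\varphi_u$. Hence $E\|f\|^2\lesssim1/|D|$. Lemma 1 gives $E\|Y\|_B^4\lesssim1$, so $E\delta^2\|Y\|_B^2\lesssim1/|D|$. The mean squared change in $Y$, summed over the blocks, is thus $\lesssim J/|D|$. The same argument applies to $\Delta$.

By differentiation, the map $(y,b)\mapsto(1-b^2/\|y\|^2)_+\,y$ is 2-Lipschitz in each argument. Also $(\|\Delta\|_B^2+\eta e_B)^{1/2}$ is 1-Lipschitz in $\Delta$. This proves the bound. For the last assertion, note that $J/|D|=o(\Pi_n)$, and that multiplying $p$ by a constant changes neither $Y$ nor $\Delta$. □
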